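# Pair-Specific Homophily in Networks with Nonparametric Unobserved Heterogeneity: Identification and Root-n Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much an observed dissimilarity matters for a relationship is likely to depend on who the two agents are. We study a dyadic regression in which every coefficient is an unknown function of both agents' latent types. The regressors are functions of the agents' covariates, and types may depend on covariates subject to strict overlap. We show that one large network identifies the pair-specific effects, for all square-integrable coefficient functions, if and only if the design satisfies a linear rigidity condition. Distance on an interval or a region satisfies it, and a same-gender dummy does not. For rigid designs that are finite or suitably smooth, with bounded coefficients and fourth moments, we estimate the average effect at the minimax rate $n^{-1/2}$. For each fixed data generating process, the estimator is asymptotically equivalent to the infeasible average of all pair-specific effects. This gives normal confidence intervals whenever agents differ in their average effects. No continuity, rank, injectivity or dimension condition is placed on the latent structure. If rigidity fails, no estimator converges uniformly faster than $1/\ln n$.

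**Keywords:** network data, heterogeneous effects, homophily, fixed effects

## 1 Introduction

Distance deters trade and age differences deter friendship, but hardly by the same amount for every pair. A country that sells software is less exposed to distance than one that sells cement, and the exposure of a pair depends on both partners. The traits behind such differences are often unobserved and correlated with the observed ones.

Zeleneev (2026) shows that a common homophily coefficient can be identified when an unknown function of the two agents' latent types is added to the regression. He also points out that counterfactuals are not identified if the regression function is left entirely unrestricted. This leaves open whether the effect of an observable can be learned when the effect itself depends on the types. To answer this question, we consider

$$Y_{ij}=w(X_i,X_j)'\beta(\xi_i,\xi_j)+\varepsilon_{ij}.\tag{1.1}$$

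Here $X_i$ is observed, $\xi_i$ is latent, $w$ is known, and $\beta$ is an unknown $\mathbb R^p$-valued function.

**Example 1** (Pair-specific effects of distance). Let

$$Y_{ij}=g(\xi_i,\xi_j)+\tau(\xi_i,\xi_j)\,|X_i-X_j|+\varepsilon_{ij}.$$

The function $g$ allows for degree heterogeneity and latent homophily. The function $\tau$ gives each pair its own sensitivity to distance. A constant $\tau$ gives the semiparametric model of Zeleneev (2026). ∎

Even without noise, each pair supplies one equation in $p$ unknowns. Pooling pairs by matching on $\xi$ is difficult, because two agents with the same type and different covariates need not look alike. Their outcomes with a third agent differ by an unknown function of that agent's type.

We obtain three results. All assume conditionally independent dyads and strict overlap of the type distributions across covariate values.

First, we characterize identification. For a known function $c$, the effects $c(X_i,X_j)'\beta(\xi_i,\xi_j)$ are identified for all square-integrable $\beta$ if and only if, for bounded functions $a$ and $b$,

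$$w(x,y)'\big(a(x)-b(y)\big)=0\ \text{ a.e.}\quad\Longrightarrow\quad c(x,y)'\big(a(x)-b(y)\big)=0\ \text{ a.e.}$$

We call such designs rigid. The condition does not involve the types. In Example 1 it holds whenever the compact support of $X$ contains five collinear points.

Second, we construct estimators for rigid designs that are finite or suitably smooth, assuming bounded coefficients and fourth moments. The average effect is estimated at rate $n^{-1/2}$, uniformly over all measurable coefficient functions and all latent spaces. The agents' own average effects are estimated at the same rate in root mean square. Without rigidity, the minimax error is at least of order $1/\ln n$.

Third, under the same conditions and for each fixed data generating process, our estimator differs by $o_p(n^{-1/2})$ from the average of the true effects over all dyads. To first order, observing the types and the function $\beta$ would not improve on it through that average. A variant estimates the pair-specific effects consistently in mean square.

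This paper contributes to the literature on networks with unobserved heterogeneity. Graham (2017) and Zeleneev (2026) study effects of observables that do not vary with the types on the scale of the index. Kitamura and Laage (2024) let covariates interact freely with a type that takes finitely many values. We require neither a common coefficient nor discrete types.

Heterogeneous slopes have received more attention in panels. Lu and Su (2023) and Chernozhukov et al. (2019) give the slopes an additive or low-rank form. Juodis and Weidner (2026) leave them unrestricted and show that factor-augmented regressions estimate a variance-weighted average. They need high-rank variation in the regressor, which $w(X_i,X_j)$ lacks, and do not derive a limiting distribution. Athey and Imbens (2025) and Deaner et al. (2025) match units on periods with the same binary treatment status. In Example 1 with continuous $X$, two agents at different locations have different regressors with almost every partner.

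Our construction uses several existing ideas. Balancing latent types through observed outcomes appears in Arkhangelsky et al. (2021) and Imbens et al. (2021). Bennett et al. (2022) use dual solutions to study functionals of linear inverse problems. Our weights follow the least mean squares recursion of Widrow and Hoff (1960), and we use the loss bound of Cesa-Bianchi et al. (1996). Averaging sequential out-of-sample predictions follows van der Laan and Lendle (2014). The terms "flex" and "rigid" come from the theory of frameworks (Whiteley, 1996).

Section 2 treats identification and Section 3 defines the estimators. Section 4 gives their large sample properties, and Section 5 records two extensions. The Appendix contains the proofs.

## 2 Identification of the Heterogeneous Coefficients Model

### 2.1 The model

Agent $i$ has characteristics $Z_i=(X_i,\xi_i)$, with both components in standard Borel spaces. Let $\pi$ be the law of $X_i$ on $\mathcal X$, let $P$ be the law of $\xi_i$, and let $P_Z$ be their joint law. The functions $w,c:\mathcal X^2\to\mathbb R^p$ are known, bounded, measurable and symmetric. We call $(\pi,w,c)$ the *design*. Write

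$$W_{ij}=w(X_i,X_j),\quad c_{ij}=c(X_i,X_j),\quad Y^*_{ij}=W_{ij}'\beta(\xi_i,\xi_j),\quad \Sigma(y)=\int w(x,y)w(x,y)'\,d\pi(x).$$

The objects of interest are the pair-specific, agent-specific and average effects

$$\tau_{ij}=c_{ij}'\beta(\xi_i,\xi_j),\qquad m_i=\mathbb E[\tau_{ij}\mid Z_i],\qquad \theta=\mathbb E[\tau_{ij}].$$

Thus $\tau_{ij}$ is the change in the expected outcome when $W_{ij}$ moves to $W_{ij}+c_{ij}$ with the types held fixed.

**Assumption 1.**

(i) The $Z_i$ are i.i.d., and $\beta$ is symmetric and square integrable under $P\otimes P$.

(ii) Given all characteristics, the errors $\varepsilon_{ij}=\varepsilon_{ji}$, $i<j$, are independent and centered, with laws that depend only on the unordered pair $\{Z_i,Z_j\}$.

(iii) The data are $\{X_i\}_{i\le n}$ and $\{Y_{ij}\}_{i<j\le n}$, generated by (1.1).

**Assumption 2.** $P_Z$ has a density $q$ with respect to $\pi\otimes P$, and $\kappa\le q\le 1/\kappa$ for some $\kappa\in(0,1)$.

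Assumption 2 is the usual strict overlap condition, applied to a latent confounder. It is stronger than the overlap required by Zeleneev (2026). In exchange, $q$ and $\beta$ need only be measurable, and different types need not be distinguishable.

### 2.2 Identification of the effects: main insights

A *structure* consists of a latent space, a law $P_Z$, a function $\beta$ and error laws satisfying Assumptions 1 and 2. Two structures are *observationally equivalent* if they give the same law of the data for every $n$.

**Definition 1.** A pair of bounded measurable functions $a,b:\mathcal X\to\mathbb R^p$ is a *flex* if $w(x,y)'(a(x)-b(y))=0$ for $\pi\otimes\pi$-almost all $(x,y)$. The design is *rigid* if every flex satisfies $c(x,y)'(a(x)-b(y))=0$ almost everywhere.

Rigidity is the condition one would need if the coefficient were simply a sender term minus a receiver term, $a(X_i)-b(X_j)$. Our first theorem shows that arbitrary interactions between the types require nothing more.

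**Theorem 1.** *For a given design, the following statements about structures satisfying Assumptions 1 and 2 are equivalent.*

*(i) The design is rigid.*

*(ii) Observationally equivalent structures have the same $\theta$.*

*(iii) Whenever two structures are defined on the same i.i.d. agents $(X_i,\xi_i,\tilde\xi_i)$ and $Y^*_{12}=\tilde Y^*_{12}$ almost surely, we have $\tau_{12}=\tilde\tau_{12}$ almost surely.*

*When they hold, observationally equivalent structures also give the same law of $(X_1,X_2,\tau_{12})$.*

Statement (iii) says that the conditional means $Y_{ij}^*$ determine the effect for almost every pair. Treating these means as the identified object follows Zeleneev (2026). The last statement covers, for instance, the share of pairs whose effect is negative.

To see why flexes appear, take two explanations of the same network. Reweight the first agent of a pair so that $\xi_1$ is independent of $X_1$. Reweight the second so that the *rival* type $\tilde\xi_2$ is independent of $X_2$. The conditional mean of $\beta$ then depends only on $X_2$, and that of $\tilde\beta$ only on $X_1$. Both fit the same outcomes, so they form a flex. Conversely, any flex can be hidden in a relabeling of the types that depends on $X$.

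### 2.3 Rigid and non-rigid designs

**Proposition 1.** *Let $\mathcal X\subset\mathbb R^d$ be the compact support of $\pi$.*

*(i) Let $w=(1,\psi(|x-y|))'$ with $\psi$ continuous and strictly monotone. If $\mathcal X$ contains five collinear points, the design is rigid for every $c$.*

*(ii) Let $w=(1,|x-y|,\dots,|x-y|^r)'$. If $d\ge2$ and $\mathcal X$ is the closure of a connected open set, the design is rigid for every $c$ and $r$.*

*(iii) Let $\mathcal X$ be finite with at least two points, and let $w=(1,1\{x=y\})'$. For $c=(0,1\{x=y\})'$, the design is rigid if and only if $\mathcal X$ has at least three points. For $c=(0,1)'$, it is not rigid.*

*(iv) Let $\mathcal X=[1,2]$ and $c=(0,1)'$. Neither $w=(1,x+y)'$ nor $w=(1,xy)'$ gives a rigid design.*

Part (iv) shows that continuous variation in the regressor is not enough. In part (iii) the model is saturated, so it permits any link function. With three or more groups, the effect of shared membership is identified for the pairs who share it.

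**Remark 2.1.** With two groups, even the sign of this effect can be lost. Let $X,\xi\in\{-1,1\}$ be independent, with $\mathbb EX=0$ and $\mathbb E\xi=1/2$. Let links have probability $1/2$ within groups and $1/2+\xi_i\xi_j/4$ across groups. In terms of $\tilde\xi=X\xi$, the second probability is $1/2-\tilde\xi_i\tilde\xi_j/4$. The average effect on same-group pairs is $-1/16$ in the first description and $1/16$ in the second. Identifying gender homophily therefore requires a further restriction, such as a common coefficient.

## 3 Estimation of the Heterogeneous Coefficients Model

### 3.1 Estimation of $m_i$ and $\theta$

Fix a target partner $k$. Suppose we could weight a pool of donors so that, at every value of $X$, their types had the law of $\xi$ given $X_k$. The weighted outcomes of agent $i$ with the donors would then be linear in $W_{ij}$ on average, and least squares would recover $\mathbb E[\beta(\xi_i,\xi_k)\mid\xi_i,X_k]$. We cannot check balance on $\xi$, but we can check linearity. We therefore seek weights that make every agent's regression well specified and that reproduce her outcomes with the targets.

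Take $n=3N$, discarding at most two agents. Split the agents into folds $I$, $J$ (donors) and $K$ (targets) of size $N$, and write $\operatorname{av}_i,\operatorname{av}_j,\operatorname{av}_k$ for averages over them. Let $H$ be a reproducing kernel Hilbert space on $\mathcal X$, and let $e_x\in H$ satisfy $\langle f,e_x\rangle=f(x)$.

For weights $U\in\mathbb R^{J\times K}$, with $\|U\|^2=\operatorname{av}_j\operatorname{av}_kU_{jk}^2$, define

$$\begin{aligned}
\hat\beta_{ik}(U)&=\hat\Sigma_i^{+}\operatorname{av}_jW_{ij}U_{jk}Y_{ij},\qquad \hat\Sigma_i=\operatorname{av}_jW_{ij}W_{ij}',\\
\rho_{ik}(U)&=\operatorname{av}_j\big(U_{jk}Y_{ij}-W_{ij}'\hat\beta_{ik}(U)\big)e_{X_j},\\
r_{ik}(U)&=W_{ik}'\hat\beta_{ik}(U)-Y_{ik},
\end{aligned}$$

where $+$ denotes the Moore–Penrose inverse. Here $\rho_{ik}$ measures misspecification and $r_{ik}$ is a prediction error. Collect them as

$$\rho_i(U)=\Big((\rho_{ik})_{k\in K},\ \operatorname{av}_kr_{ik}e_{X_k}\Big),\qquad \|\rho_i\|^2=\operatorname{av}_k\|\rho_{ik}\|^2+\|\operatorname{av}_kr_{ik}e_{X_k}\|^2.\tag{3.1}$$

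The map $\rho_i$ is affine. Let $T_i$ be its linear part and $T_i^*$ the adjoint. Label $I=\{1,\dots,N\}$, start from $U^1=0$, and make one pass of gradient descent:

$$U^{i+1}=U^i-\gamma\chi_iT_i^*\rho_i(U^i),\qquad \chi_i=1\{\gamma\|T_i\|^2\le1\}.\tag{3.2}$$

The step size $\gamma$ is a constant. Set

$$\hat m_i=\operatorname{av}_kc_{ik}'\hat\beta_{ik}(U^i).$$

Rotating the roles of the folds cyclically gives $\hat m_i$ for every agent. Our estimators of $\theta$ and of its asymptotic variance are

$$\hat\theta=\frac1n\sum_{i=1}^n\hat m_i,\qquad \hat V=\frac4n\sum_{i=1}^n(\hat m_i-\hat\theta)^2.$$

The space $H$ enters the computation only through its Gram matrix. There is no bandwidth or number of factors to choose.

### 3.2 Estimation of $\tau_{ij}$

For pair-specific effects, the weights must imitate the target's own type. Replace the last component of (3.1) by the whole vector $(r_{ik})_{k\in K}$, with squared norm $\operatorname{av}_kr_{ik}^2$. Run (3.2) for this map with $\gamma=N^{-1/2}$, and set $\hat\tau_{ik}=c_{ik}'\hat\beta_{ik}(U^i)$. The three rotations cover all pairs in different folds.

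## 4 Large Sample Theory

**Assumption 3.** $|\beta|\le M$ and $\mathbb E[Y_{ij}^4\mid Z_i,Z_j]\le M^4$.

**Assumption 4.**

(i) $H$ is separable, its kernel is bounded and measurable, and $\|fg\|\le C\|f\|\|g\|$ for $f,g\in H$.

(ii) The entries of $w(x,\cdot)$ and $c(x,\cdot)$ belong to $H$, with norms bounded uniformly in $x$. The entries of $\Sigma(\cdot)^+$ belong to $H$.

Assumption 4 concerns observables only. If $\mathcal X$ is finite, it holds with $H$ the space of all functions.

It also holds in Proposition 1(i) with $\psi$ smooth on $[0,\infty)$, and in Proposition 1(ii), when $c$ is a smooth function of distance. Take the kernel $e^{-|x-y|}$, whose space consists of the restrictions to $\mathcal X$ of the Sobolev space of order $(d+1)/2$. This space is an algebra and is closed under composition with smooth functions (Runst and Sickel, 1996). It contains $|x-\cdot|$, since a smooth cutoff of that function has Fourier transform $O(|\omega|^{-d-1})$. Finally, $\det\Sigma$ is continuous and positive in these designs, so the entries of $\Sigma^{-1}$ belong to $H$.

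For a fixed design, let $\mathcal P(\kappa,M)$ be the set of all structures satisfying Assumptions 1–3 with the given constants.

### 4.1 Rate of convergence

**Theorem 2.** *Fix a design, $\kappa\in(0,1)$ and $M>0$.*

*(i) Suppose the design is rigid and Assumption 4 holds. There is $\gamma_0>0$ such that, for each $\gamma\in(0,\gamma_0]$, some $C<\infty$ and all $t>0$,*

$$\sup_{\mathcal P(\kappa,M)}\mathbb P\Big(n(\hat\theta-\theta)^2+\sum_{i=1}^n(\hat m_i-m_i)^2>t\Big)\le\frac Ct+\frac Cn.$$

*(ii) Suppose $c$ is not almost everywhere zero. Let $\delta_n=n^{-1/2}$ if the design is rigid and $\delta_n=1/\ln n$ otherwise. For some $c_0>0$ and all large $n$, every estimator $\check\theta$ satisfies*

$$\sup_{\mathcal P(\kappa,M)}\mathbb P\big(|\check\theta-\theta|\ge c_0\delta_n\big)\ge\tfrac13.$$

The constants do not depend on the latent space. Among designs satisfying Assumption 4, either the minimax rate is $n^{-1/2}$ or no polynomial rate is attainable.

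### 4.2 Asymptotic normality

**Theorem 3.** *Fix a structure satisfying Assumptions 1–3 and a rigid design satisfying Assumption 4. For $\gamma\in(0,\gamma_0]$,*

$$\hat\theta=\binom n2^{-1}\sum_{i<j}\tau_{ij}+o_p(n^{-1/2}).$$

*Moreover, $\sqrt n(\hat\theta-\theta)\to_d N(0,V)$ with $V=4\operatorname{Var}(m_i)$, and $\hat V\to_pV$.*

If $V>0$, the interval $\hat\theta\pm1.96(\hat V/n)^{1/2}$ has asymptotic coverage 95%. The weights solve an ill-posed problem, yet the theorem needs no rate for them and no condition on the spectrum of $\beta$. The reason is that the accumulated bias can be approximated by a linear functional of the accumulated gradients, and the gradients in (3.2) telescope.

**Remark 4.1.** The rate in Theorem 2 is uniform. We do not claim uniformity of the normal approximation.

**Remark 4.2.** A common slope is a special case, with $V=0$. Under our assumptions it is estimated at the uniform rate $n^{-1/2}$ whatever the dimension $d_\xi$ of the type. For discrete covariates and heteroskedastic errors, Zeleneev (2026) guarantees $(\ln n/n)^{1/(3d_\xi)}$. His assumptions and ours are not nested.

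### 4.3 Consistent estimation of pair-specific effects

**Theorem 4.** *Fix a structure satisfying Assumptions 1–3 and a rigid design satisfying Assumption 4. The estimator of Section 3.2 satisfies*

$$\operatorname{av}_i\operatorname{av}_k(\hat\tau_{ik}-\tau_{ik})^2\to_p0.$$

By the law of large numbers for two-sample U-statistics, the empirical distribution of the $\hat\tau_{ik}$ therefore converges weakly, in probability, to the law of $\tau_{12}$.

## 5 Extensions

Both extensions concern identification only.

### 5.1 Single index models

Suppose $Y_{ij}^*=F(W_{ij}'\beta(\xi_i,\xi_j))$ for a known invertible $F$, as in logistic or Poisson regression. Equal conditional means imply equal indices. The proof of Theorem 1 then shows that rigidity and overlap identify the effects $\tau_{ij}$ on the index. They also identify the counterfactual means $F(F^{-1}(Y^*_{ij})+\tau_{ij})$.

### 5.2 Additional regressors with common coefficients

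Add to (1.1) a term $w_0(X_i,X_j)'\delta$, with $w_0$ bounded and symmetric. Taking $f=\tilde f=1$ in the proof of Theorem 1 shows that observationally equivalent structures satisfy

$$w_0(x,y)'(\delta-\tilde\delta)=w(x,y)'(a(x)-b(y))\quad\text{a.e.}$$

for some bounded $a$ and $b$. If this equation forces $\delta=\tilde\delta$, then $\delta$ is identified and Theorem 1 applies to the remaining terms.

## References

Arkhangelsky, D., Athey, S., Hirshberg, D., Imbens, G., and Wager, S. (2021). Synthetic difference-in-differences. *American Economic Review*, 111, 4088–4118.

Athey, S. and Imbens, G. (2025). Identification of average treatment effects in nonparametric panel models. arXiv:2503.19873.

Bennett, A., Kallus, N., Mao, X., Newey, W., Syrgkanis, V., and Uehara, M. (2022). Inference on strongly identified functionals of weakly identified functions. arXiv:2208.08291.

Cesa-Bianchi, N., Long, P., and Warmuth, M. (1996). Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Transactions on Neural Networks*, 7, 604–619.

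Chernozhukov, V., Hansen, C., Liao, Y., and Zhu, Y. (2019). Inference for heterogeneous effects using low-rank estimation of factor slopes. arXiv:1812.08089.

Deaner, B., Hsiang, C.-W., and Zeleneev, A. (2025). Inferring treatment effects in large panels by uncovering latent similarities. arXiv:2503.20769.

Graham, B. (2017). An econometric model of network formation with degree heterogeneity. *Econometrica*, 85, 1033–1063.

Imbens, G., Kallus, N., and Mao, X. (2021). Controlling for unmeasured confounding in panel data using minimal bridge functions. arXiv:2108.03849.

Juodis, A. and Weidner, M. (2026). Factor-augmented panel regressions and variance-weighted treatment effects. arXiv:2604.18078.

Kallenberg, O. (2005). *Probabilistic Symmetries and Invariance Principles*. Springer.

Kitamura, Y. and Laage, L. (2024). Estimating stochastic block models in the presence of covariates. arXiv:2402.16322.

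Lu, X. and Su, L. (2023). Uniform inference in linear panel data models with two-dimensional heterogeneity. *Journal of Econometrics*, 235, 694–719.

Runst, T. and Sickel, W. (1996). *Sobolev Spaces of Fractional Order, Nemytskij Operators, and Nonlinear Partial Differential Equations*. De Gruyter.

van der Laan, M. and Lendle, S. (2014). Online targeted learning. U.C. Berkeley Division of Biostatistics working paper.

Whiteley, W. (1996). Some matroids from discrete applied geometry. *Contemporary Mathematics*, 197, 171–311.

Widrow, B. and Hoff, M. (1960). Adaptive switching circuits. *IRE WESCON Convention Record*, 4, 96–104.

Zeleneev, A. (2026). Identification and estimation of network models with nonparametric unobserved heterogeneity. arXiv:2602.06885.

## Appendix A: Proofs

### A.1 Proofs of the results of Section 2

If $u\in\ker\Sigma(y)$, then $w(x,y)'u=0$ for almost all $x$. Hence $a=0$ and $b(y)=(I_p-\Sigma(y)^+\Sigma(y))u$ form a flex for any $u\in\mathbb R^p$. By symmetry, a rigid design therefore satisfies

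$$w(x,y),\ c(x,y)\in\operatorname{range}\Sigma(x)\cap\operatorname{range}\Sigma(y)\quad\text{a.e.}\tag{A.1}$$

#### A.1.1 Proof of Theorem 1

*(i) implies (iii).* Let $\mathcal G=\sigma(X_1,\xi_1,X_2,\tilde\xi_2)$. We show that $\tau_{12}-\tilde\tau_{12}$ has conditional mean zero given $\mathcal G$ and is $\mathcal G$-measurable.

For bounded measurable $f$ and $\tilde f$, put $Q_1=f(\xi_1)/q(X_1,\xi_1)$ and $Q_2=\tilde f(\tilde\xi_2)/\tilde q(X_2,\tilde\xi_2)$. Independence of the two agents gives

$$\begin{aligned}
\mathbb E[Q_1Q_2\beta(\xi_1,\xi_2)\mid X_1,X_2]&=\mathbb E\Big[Q_2\int f(u)\beta(u,\xi_2)\,dP(u)\Bigm|X_2\Big]=:b(X_2),\\
\mathbb E[Q_1Q_2\tilde\beta(\tilde\xi_1,\tilde\xi_2)\mid X_1,X_2]&=\mathbb E\Big[Q_1\int\tilde f(u)\tilde\beta(\tilde\xi_1,u)\,d\tilde P(u)\Bigm|X_1\Big]=:a(X_1).
\end{aligned}$$

Both functions are bounded by Assumption 2. Since $Y^*_{12}=\tilde Y^*_{12}$, they form a flex. Rigidity yields $\mathbb E[Q_1Q_2(\tau_{12}-\tilde\tau_{12})\mid X_1,X_2]=0$. The functions $f,\tilde f$ are arbitrary, and the denominators of $Q_1,Q_2$ are positive and $\mathcal G$-measurable. A monotone class argument gives

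$$\mathbb E[\tau_{12}-\tilde\tau_{12}\mid\mathcal G]=0.\tag{A.2}$$

Given $\mathcal G$, the variable $Y^*_{12}$ is a function of $\xi_2$ and $\tilde Y^*_{12}$ is a function of $\tilde\xi_1$. They are conditionally independent and equal, so both are $\mathcal G$-measurable. Thus

$$D=\beta(\xi_1,\xi_2)-\mathbb E[\beta(\xi_1,\xi_2)\mid\mathcal G]$$

satisfies $w(X_1,X_2)'D=0$. Now $D$ is a function of $(\xi_1,X_2,\xi_2,\tilde\xi_2)$, and given these variables the law of $X_1$ is equivalent to $\pi$. Hence $D'\Sigma(X_2)D=0$. By (A.1), $c_{12}'D=0$, so $\tau_{12}$ is $\mathcal G$-measurable. Interchanging the agents and the structures gives the same for $\tilde\tau_{12}$. Together with (A.2), this proves (iii).

*(iii) implies (ii) and the last statement.* Under each structure, write $(X_i,X_j,Y_{ij})$ as a function of independent uniform variables $(u_i,u_j,u_{ij})$, with $Z_i$ a function of $u_i$.

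We use Hoover's equivalence theorem (Kallenberg, 2005, Theorem 7.28). If two such arrays have the same law, they become almost surely equal after substitutions

$$u_i\mapsto g_1(u_0,u_i),\qquad u_{ij}\mapsto g_2(u_0,u_i,u_j,u_{ij}),$$

one for each array. Here $u_0$ is a further uniform variable, and the maps preserve Lebesgue measure in their last argument.

Fix a value of $u_0$ for which the equality holds almost surely. This defines both structures on the same i.i.d. agents, with the same $X_i$. Integrating over $u_{12}$ gives $Y^*_{12}=\tilde Y^*_{12}$. By (iii), $\tau_{12}=\tilde\tau_{12}$, which proves both claims.

*(ii) implies (i).* Suppose the design is not rigid. There are a flex $(a,b)$ and measurable sets $A,B$ such that

$$\Lambda=\int_A\int_Bc(x,y)'(a(x)-b(y))\,d\pi(y)\,d\pi(x)\ne0.$$

Let $\xi=(L,R,s,t)$ have independent components given $X$. The vectors $L,R\in\mathbb R^p$ have i.i.d. standard Laplace entries. The signs $s,t\in\{-1,1\}$ have conditional means $\eta1_A(X)$ and $\eta1_B(X)$, where $\eta>0$ is small. Define

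$$\begin{aligned}
\beta(\xi_1,\xi_2)&=L_1t_2+s_1R_2+L_2t_1+s_2R_1,\\
\tilde\xi&=\big(L+\eta a(X)s,\ R-\eta b(X)t,\ s,\ t\big),
\end{aligned}\tag{A.3}$$

and use the same function $\beta$ in both structures.

Relative to the law of $\xi$ at $\eta=0$, the conditional densities of $\xi$ and $\tilde\xi$ tend to one uniformly as $\eta\to0$. So Assumption 2 holds for any prescribed $\kappa<1$ when $\eta$ is small. Moreover,

$$\beta(\tilde\xi_1,\tilde\xi_2)-\beta(\xi_1,\xi_2)=\eta s_1t_2\big(a(X_1)-b(X_2)\big)+\eta s_2t_1\big(a(X_2)-b(X_1)\big).$$

This vector is orthogonal to $W_{12}$. With the same i.i.d. errors, the two structures therefore produce the same data. However, $\tilde\theta-\theta=2\eta^3\Lambda\ne0$. Q.E.D.

#### A.1.2 Proof of Proposition 1

In (i), no point is equidistant from three collinear points. In (ii), $|x-y|$ takes infinitely many values as $x$ ranges over $\mathcal X$. In both cases $\Sigma(y)$ is continuous and nonsingular. A flex satisfies

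$$b(y)=\Sigma(y)^{-1}\int w(x,y)w(x,y)'a(x)\,d\pi(x)\quad\text{a.e.},$$

and likewise with $a$ and $b$ interchanged. We may thus take $a,b$ continuous, so that the flex equation holds on all of $\mathcal X^2$. It suffices to show that $a$ and $b$ equal the same constant.

*Part (i).* A linear change of regressors lets us assume $\psi(0)=0$. Setting $x=y$ gives $a_1=b_1$. Adding the equations for $(x,y)$ and $(y,x)$ gives $(a_2-b_2)(x)=-(a_2-b_2)(y)$ for $x\ne y$. Since $\mathcal X$ has at least three points, $a_2=b_2$.

Let $x_1,\dots,x_5$ be ordered along a line. Put $\psi_{ij}=\psi(|x_i-x_j|)$ and $g_{ij}=a_2(x_j)-a_2(x_i)$. For $i<j<k$, eliminating $a_1$ from the three flex equations gives

$$(\psi_{ik}-\psi_{ij})g_{ij}+(\psi_{ik}-\psi_{jk})g_{jk}=0.$$

The two coefficients are nonzero and have the same sign. Hence $s_{ij}=\operatorname{sign}g_{ij}$ satisfies $s_{ij}=-s_{jk}$. Then

$$s_{12}=-s_{23}=s_{34}=-s_{45}\qquad\text{and}\qquad s_{12}=-s_{24}=s_{45},$$

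so all these signs vanish. By the flex equation, $a$ takes one value $a_0$ at $x_1,x_2,x_3$. For every $y$, the vectors $w(x_l,y)$, $l\le3$, span $\mathbb R^2$. Thus $b(y)=a_0$.

*Part (ii).* Take an interior point $x$ and a sufficiently close point $\tilde x$. For every $t$ in some interval, there is $y\in\mathcal X$ at distance $t$ from both. Subtracting the two flex equations shows that the polynomial with coefficients $a(x)-a(\tilde x)$ vanishes on this interval. So $a$ is locally constant, and therefore constant. The formula for $b$ shows that it equals the same constant.

*Part (iii).* The flex equations are $a_1(x)=b_1(y)$ for $x\ne y$, and $(a_1+a_2)(x)=(b_1+b_2)(x)$. With at least three points, the first set forces $a_1=b_1$, and the second gives $a_2=b_2$. With two points, $a_1(x)-b_1(x)$ can be nonzero, and so can $a_2(x)-b_2(x)$. For $c=(0,1)'$, take $a_1=b_1=0$ and $a_2=b_2$ nonconstant.

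*Part (iv).* For $x+y$, take $a(x)=b(x)=(-x^2,x)'$. For $xy$, take $a(x)=(0,1/x)'$ and $b(y)=(y,0)'$. Q.E.D.

### A.2 Proofs of the results of Section 4

#### A.2.1 Auxiliary lemmas

Throughout this subsection the design is rigid and Assumptions 1–4 hold. We consider one rotation of the folds. Constants $C$ depend only on the design, $H$, $\kappa$, $M$ and, when it is fixed, $\gamma$.

Let $\mathcal F_i$ be generated by the characteristics of $J\cup K$, the characteristics of agents $1,\dots,i$ of $I$, and those agents' outcomes with $J\cup K$. Write $\mathbb E_i=\mathbb E[\,\cdot\mid\mathcal F_{i-1}]$. The weights $U^i$ are $\mathcal F_{i-1}$-measurable.

Put $\pi f=\int f\,d\pi$, $\hat\pi f=\operatorname{av}_jf(X_j)$ and $\Delta=\sup_{\|f\|\le1}|(\hat\pi-\pi)f|$. Since $\Delta$ is the norm of a centered average in $H$, we have $\mathbb E\Delta^2\le C/N$.

Assumption 4 gives $\|\hat\Sigma_i-\Sigma(X_i)\|\le C\Delta$ and bounds the nonzero eigenvalues of $\Sigma$ away from zero. By (A.1), $\operatorname{range}\hat\Sigma_i\subset\operatorname{range}\Sigma(X_i)$ almost surely. Let $G=\{\Delta\le\Delta_0\}$ for a small constant $\Delta_0$. This event depends only on $X_J=(X_j)_{j\in J}$, and $\mathbb P(G^c)\le C/N$. On $G$ the two ranges coincide and $\|\hat\Sigma_i^+-\Sigma(X_i)^+\|\le C\Delta$.

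Let $S_i=\operatorname{av}_jY_{ij}^2$. On $G$, the Cauchy–Schwarz inequality gives, for both algorithms of Section 3,

$$|\hat\beta_{ik}(U)|^2\le CS_i\operatorname{av}_jU_{jk}^2,\qquad \|T_i\|^2\le C_0S_i.\tag{A.4}$$

Set $\gamma_0=1/(2C_0M^2)$. If $\gamma\le\gamma_0$, then $\chi_i=0$ implies $S_i>2M^2$. Given the characteristics, $S_i$ has mean $\bar S_i\le M^2$ and variance at most $M^4/N$. When $S_i>2M^2$, we have $S_i\le2(S_i-\bar S_i)^2/M^2$. Therefore, on $G$,

$$\mathbb E_i\big[(1-\chi_i)\|T_i\|^2\big]\le C/N.\tag{A.5}$$

**Lemma A.1.** *For the algorithm of Section 3.1 with $\gamma\le\gamma_0$, on $G$,*

$$\mathbb E\Big[\max_{i\le N+1}\|U^i\|^2+\sum_{i\le N}\|\rho_i(U^i)\|^2\Bigm|X_J\Big]\le C.$$

*Proof.* Let $U^\star_{jk}=q(X_k,\xi_j)/q(X_j,\xi_j)$, which is at most $\kappa^{-2}$, and let $\bar\beta_{ik}=\int\beta(\xi_i,u)q(X_k,u)\,dP(u)$. Given $\xi_i$ and all covariates, the variables

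$$\zeta_{ijk}=U^\star_{jk}Y_{ij}-W_{ij}'\bar\beta_{ik}$$

are independent over $j$, centered, and of bounded variance. The same holds over $k$ for $W_{ik}'\bar\beta_{ik}-Y_{ik}$.

On $G$, the vector $\hat\beta_{ik}(U^\star)$ equals $\bar\beta_{ik}+\hat\Sigma_i^+\operatorname{av}_jW_{ij}\zeta_{ijk}$ up to an element of $\ker\Sigma(X_i)$. That element is orthogonal to $W_{ij}$ and $W_{ik}$. The variance formula for independent sums in a Hilbert space now gives

$$\mathbb E\big[\|\rho_i(U^\star)\|^2\mid X_J\big]\le C/N.\tag{A.6}$$

Put $d_i=U^i-U^\star$, so that $\rho_i(U^i)=T_id_i+\rho_i(U^\star)$. When $\chi_i=1$, we have $\gamma^2\|T_i^*\rho_i\|^2\le\gamma\|\rho_i\|^2$. Expanding the square in (3.2) yields

$$\|d_{i+1}\|^2+\gamma\chi_i\|T_id_i\|^2\le\|d_i\|^2+\gamma\|\rho_i(U^\star)\|^2.\tag{A.7}$$

Summing and using (A.6) bounds the conditional expectations of $\max_i\|d_i\|^2$ and $\sum_i\chi_i\|T_id_i\|^2$. The terms with $\chi_i=0$ are bounded through (A.5). Q.E.D.

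The next lemma is the quantitative form of rigidity. For $z=(x,\xi)$ and $z_0=(x_0,\xi_0)$, write $Y^*(z,z_0)=w(x,x_0)'\beta(\xi,\xi_0)$. Let

$$\mathcal V=L^2(P_Z\otimes\pi;H)\oplus L^2(P_Z;H).$$

We call $v=(\lambda,\mu)\in\mathcal V$ a *multiplier* for $\varphi\in L^2(P_Z)$ if, for almost all $z$, $y$ and $z_0$,

$$\varphi(z)c(x,y)=\mu(z)(y)\,w(x,y)-\int\lambda(z,y)(t)\,w(x,t)\,d\pi(t),\tag{A.8}$$

$$\mathbb E\big[\lambda(Z,y)(x_0)\,Y^*(Z,z_0)\big]=0.\tag{A.9}$$

**Lemma A.2.** *There is a $\pi$-null set, depending only on the design, such that every $\varphi\in L^2(P_Z)$ has a multiplier with the following properties. For each $y$ outside this set, (A.8) holds for almost all $z$, (A.9) holds for all $z_0$, and*

$$\mathbb E\|\lambda(Z,y)\|^2+\mathbb E\|\mu(Z)\|^2\le C\|\varphi\|^2.$$

*Proof.* Let $\mathcal L$ consist of the functions $a\in L^2(\pi;\mathbb R^p)$ with $a(x)\in\operatorname{range}\Sigma(x)$ a.e. For $a\in\mathcal L$, define

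$$\begin{aligned}
\mathsf Aa(y)&=\Sigma(y)^+\int w(x,y)w(x,y)'a(x)\,d\pi(x),\\
\mathsf Sa(x,y)&=w(x,y)'\big(a(x)-\mathsf Aa(y)\big),\\
\mathsf La(x)&=\int\mathsf Sa(x,y)\,w(x,y)\,d\pi(y).
\end{aligned}$$

By Assumption 4, $\mathsf A$ maps $\mathcal L$ boundedly into $H^p$, and $\|\mathsf Sa(x,\cdot)\|\le C(|a(x)|+\|a\|)$. The normal equations give

$$\int\mathsf Sa(x,y)\,w(x,y)\,d\pi(x)=0\quad\text{for every }y.\tag{A.10}$$

Consequently $\langle\tilde a,\mathsf La\rangle=\iint\mathsf S\tilde a\,\mathsf Sa\,d\pi\,d\pi$, and $\mathsf L$ is self-adjoint on $\mathcal L$.

The operator $\mathsf L$ is multiplication by $\Sigma$, which is boundedly invertible on $\mathcal L$, minus an integral operator with bounded kernel. By the Fredholm alternative, $\ker\mathsf L$ is finite dimensional and $\mathsf L$ has a bounded inverse $\mathsf L^+$ on its orthogonal complement. If $a\in\ker\mathsf L$, then $\mathsf Sa=0$ a.e. and $a=\mathsf A\mathsf Aa$ is bounded. So $(a,\mathsf Aa)$ is a flex.

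Apply rigidity to a basis of $\ker\mathsf L$. After discarding one null set of $y$, we have (A.1) and

$$w(x,y)'\big(a(x)-\mathsf Aa(y)\big)=c(x,y)'\big(a(x)-\mathsf Aa(y)\big)=0\tag{A.11}$$

for every $a\in\ker\mathsf L$ and almost all $x$.

Given $\varphi$, put $f_\xi(x)=\varphi(x,\xi)q(x,\xi)$ and

$$\begin{aligned}
b_\xi(y)&=\Sigma(y)^+\int f_\xi(x)c(x,y)\,d\pi(x),\\
g_{\xi,y}(x)&=w(x,y)w(x,y)'b_\xi(y)-f_\xi(x)c(x,y).
\end{aligned}$$

By (A.1), $g_{\xi,y}\in\mathcal L$ and $\int g_{\xi,y}\,d\pi=0$. For $a\in\ker\mathsf L$, (A.11) gives

$$\langle g_{\xi,y},a\rangle=\Big(\int g_{\xi,y}\,d\pi\Big)'\mathsf Aa(y)=0.$$

We may therefore define

$$\mu(z)=\frac{w(x,\cdot)'b_\xi(\cdot)}{q(z)},\qquad \lambda(z,y)=\frac{(\mathsf S\mathsf L^+g_{\xi,y})(x,\cdot)}{q(z)}.$$

Equation (A.8) follows from $\mathsf L\mathsf L^+g_{\xi,y}=g_{\xi,y}$. In (A.9) the factor $q$ cancels, and the integral over $x$ vanishes for each $\xi$ by (A.10). The norm bound follows from $\|b_\xi\|_{H^p}+\|g_{\xi,y}\|\le C\|f_\xi\|$ and Assumption 2. Q.E.D.

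**Lemma A.3.** *Let $U$ be $\mathcal F_{i-1}$-measurable, and evaluate all residuals at $U$. Put $D_{ik}=c_{ik}'\hat\beta_{ik}-\tau_{ik}$ and $D_i=\operatorname{av}_kD_{ik}$. For a multiplier $(\lambda,\mu)$ of $\varphi$, put $\lambda_{ik}=\lambda(Z_i,X_k)$, $\mu_i=\mu(Z_i)$ and*

$$\Phi_{ik}=\mathbb E_i\big[\lambda_{ik}(\cdot)\,w(X_i,\cdot)'\hat\beta_{ik}\big]\in H.$$

*Almost surely on $G$,*

$$\mathbb E_i\langle f\lambda_{ik},\rho_{ik}\rangle=-\hat\pi(f\Phi_{ik})\quad\text{for all }f\in H\cup\{1\},\tag{A.12}$$

$$\mathbb E_i[\varphi(Z_i)D_{ik}]=\mathbb E_i\big[\langle\lambda_{ik},\rho_{ik}\rangle+\mu_i(X_k)r_{ik}\big]+(\hat\pi-\pi)\Phi_{ik}.\tag{A.13}$$

*Moreover, with $\rho_i$ as in (3.1),*

$$\mathbb E_iD_i^2\le C\,\mathbb E_i\|\rho_i\|^2+C(\Delta^2+N^{-1})\|U\|^2,\tag{A.14}$$

$$\mathbb E_iD_{ik}^2\le C\,\mathbb E_i\big[\|\rho_{ik}\|^2+(r_{ik}+\varepsilon_{ik})^2\big]+C(\Delta^2+N^{-1})\operatorname{av}_jU_{jk}^2.\tag{A.15}$$

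*Proof.* By (A.9), $\mathbb E_i[\lambda_{ik}(X_j)Y_{ij}]=0$ for each $j$ and $k$. This gives (A.12).

Next, take the inner product of (A.8) at $y=X_k$ with $\beta(\xi,\xi_k)$ and integrate over $z$. The term containing $\lambda$ vanishes by (A.9) at $z_0=(t,\xi_k)$. This use of (A.9) is valid because $\pi\otimes P$ is equivalent to $P_Z$. Thus

$$\mathbb E_i[\varphi(Z_i)\tau_{ik}]=\mathbb E_i[\mu_i(X_k)Y_{ik}].$$

Taking the inner product with $\hat\beta_{ik}$ instead gives

$$\mathbb E_i[\varphi(Z_i)c_{ik}'\hat\beta_{ik}]=\mathbb E_i[\mu_i(X_k)W_{ik}'\hat\beta_{ik}]-\pi\Phi_{ik}.$$

Subtracting and using (A.12) with $f=1$ proves (A.13).

Write $v_i=((\lambda_{ik})_k,\mu_i)$. Averaging (A.13) over $k$ gives

$$\mathbb E_i[\varphi(Z_i)D_i]=\mathbb E_i\langle v_i,\rho_i\rangle+(\hat\pi-\pi)\operatorname{av}_k\Phi_{ik}.\tag{A.16}$$

Now fix the past and take $\varphi(z)=\mathbb E_i[D_i\mid Z_i=z]$, with the multiplier of Lemma A.2. This choice is allowed because the null set in that lemma does not depend on $\varphi$. By (A.4), $\|\operatorname{av}_k\Phi_{ik}\|\le C\|\varphi\|\|U\|$. Hence

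$$\|\varphi\|^2\le C\|\varphi\|\big((\mathbb E_i\|\rho_i\|^2)^{1/2}+\Delta\|U\|\big).$$

The remainder $D_i-\varphi(Z_i)=\operatorname{av}_kc_{ik}'\hat\Sigma_i^+\operatorname{av}_jW_{ij}U_{jk}\varepsilon_{ij}$ has second moment at most $C\|U\|^2/N$. This proves (A.14).

For (A.15), apply the same argument to (A.13) for a single $k$, using $\mathbb E_i[\mu_i(X_k)\varepsilon_{ik}]=0$. Q.E.D.

#### A.2.2 Proof of Theorem 2

*Part (i).* Evaluate $D_i$ at $U^i$. Since $\Delta$ depends only on $X_J$, Lemma A.1 and (A.14) give

$$\mathbb E\Big[1_G\sum_{i\le N}D_i^2\Big]\le C.\tag{A.17}$$

Also, $\hat m_i-m_i=D_i+(\operatorname{av}_k\tau_{ik}-m_i)$, and the last term has second moment at most $C/N$. Finally,

$$n(\hat\theta-\theta)^2\le2\sum_{i=1}^n(\hat m_i-m_i)^2+\frac2n\Big(\sum_{i=1}^n(m_i-\theta)\Big)^2.$$

Markov's inequality and $\mathbb P(G^c)\le C/N$, applied to the three rotations, give the result.

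*Part (ii).* We take zero errors throughout. First suppose the design is not rigid, and use the two type distributions in (A.3). Inside $\beta$, clip the entries of $L$ and $R$ to $[-2\ln n,2\ln n]$ and multiply by $c_1/\ln n$. For small $c_1>0$, both structures belong to $\mathcal P(\kappa,M)$.

With probability $1-O(1/n)$, no sampled entry is clipped under either structure, and the two data sets coincide. Their laws are therefore at total variation distance $O(1/n)$. By dominated convergence, the average effects differ by $c_1(2\eta^3\Lambda+o(1))/\ln n$. The two-point testing bound proves the claim.

For the rate $n^{-1/2}$, choose a short vector $u$ and sets $A,B$ with $\int_A\int_Bc'u\,d\pi\,d\pi\ne0$. Let $\xi=(s,t)$ consist of conditionally independent signs with means $h1_A(X)$ and $\eta1_B(X)$. Set $\beta=(s_1t_2+s_2t_1)u$, so that

$$\theta=2h\eta\int_A\int_Bc'u\,d\pi\,d\pi.$$

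Compare $h=0$ with $h=1/(4\sqrt n)$. The laws of $(Z_1,\dots,Z_n)$ have $\chi^2$ divergence at most $e^{1/16}-1$, and hence total variation distance below $1/3$. The same testing bound applies. Q.E.D.

#### A.2.3 Proof of Theorem 3

Evaluate $D_i$, $\rho_i$ and $\Phi_{ik}$ at $U^i$, and work on $G$. The main task is to show that $\sum_{i\le N}D_i=o_p(\sqrt N)$.

**Step 1: Choice of the multiplier.** For $h\in L^2(P_Z\otimes\pi)$, define the population counterpart $Th\in\mathcal V$ of $T_iU$. With $Z_0=(X_0,\xi_0)\sim P_Z$, put

$$\beta_h(z,y)=\Sigma(x)^+\,\mathbb E\big[w(x,X_0)h(Z_0,y)Y^*(z,Z_0)\big].$$

The two components of $Th$ are

$$\mathbb E\Big[\big(h(Z_0,y)Y^*(z,Z_0)-w(x,X_0)'\beta_h(z,y)\big)e_{X_0}\Big]\quad\text{and}\quad\int w(x,y)'\beta_h(z,y)\,e_y\,d\pi(y).$$

Let $\ell(h)=\mathbb E\int c(X,y)'\beta_h(Z,y)\,d\pi(y)$. If $v=(\lambda,\mu)$ satisfies (A.8) with $\varphi=1$, then, for independent $Z$ and $Z_0$,

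$$\langle v,Th\rangle=\ell(h)+\mathbb E\int\lambda(Z,y)(X_0)\,h(Z_0,y)\,Y^*(Z,Z_0)\,d\pi(y).$$

Given (A.8), condition (A.9) is therefore equivalent to $\langle v,Th\rangle=\ell(h)$ for all $h$.

Take the multiplier for $\varphi=1$ from Lemma A.2, and let $v^\circ=(\lambda^\circ,\mu^\circ)$ be its orthogonal projection on the closure of the range of $T$. Then $\langle v^\circ,Th\rangle=\ell(h)$ for all $h$. To restore (A.8), put

$$\begin{aligned}
g(z,y)&=\mu^\circ(z)(y)\,w(x,y)-\int\lambda^\circ(z,y)(t)\,w(x,t)\,d\pi(t)-c(x,y),\\
\lambda^\dagger(z,y)&=\lambda^\circ(z,y)+w(x,\cdot)'\Sigma(x)^+g(z,y).
\end{aligned}$$

By (A.1), $g(z,y)\in\operatorname{range}\Sigma(x)$, so $(\lambda^\dagger,\mu^\circ)$ satisfies (A.8). By the normal equations, the added term is orthogonal to the first component of $Th$ and to $\rho_{ik}$. Hence $(\lambda^\dagger,\mu^\circ)$ is a multiplier for $\varphi=1$. Using it in (A.16) gives

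$$\sum_i\mathbb E_iD_i=\sum_i\mathbb E_i\langle v_i^\circ,\rho_i\rangle+N(\hat\pi-\pi)\bar\Phi,\qquad \bar\Phi=\operatorname{av}_i\operatorname{av}_k\Phi_{ik}.\tag{A.18}$$

**Step 2: The first term.** Fix $\eta>0$ and choose a bounded $h$ with $\|v^\circ-Th\|\le\eta$. Let $h_n$ be the matrix with entries $h(Z_j,X_k)$.

The vector $T_ih_n$ is obtained from $(Th)_i$ by replacing expectations with averages of conditionally i.i.d. terms, and $\Sigma(X_i)^+$ with $\hat\Sigma_i^+$. Thus $\mathbb E[1_G\|T_ih_n-(Th)_i\|^2]\le C_h/N$. Together with (A.5), this gives

$$\mathbb E\big[1_G\|v^\circ_i-\chi_iT_ih_n\|^2\big]\le2\eta^2+C_h/N.$$

By Lemma A.1 and the Cauchy–Schwarz inequality,

$$\mathbb E\Big[1_G\Big|\sum_i\mathbb E_i\langle v_i^\circ-\chi_iT_ih_n,\rho_i\rangle\Big|\Big]\le C(N\eta^2+C_h)^{1/2}.$$

The recursion (3.2) telescopes:

$$\sum_i\chi_i\langle T_ih_n,\rho_i\rangle=-\gamma^{-1}\langle h_n,U^{N+1}\rangle=O_p(1).$$

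Each summand is at most $\gamma^{-1/2}\|h\|_\infty\|\rho_i\|$ in absolute value. By Lemma A.1, replacing the summands by their conditional expectations changes the sum by a martingale of bounded variance. Since $\eta$ is arbitrary, the first term of (A.18) is $o_p(\sqrt N)$.

**Step 3: The second term.** Let $B_n^2=\operatorname{av}_k\int\|\lambda^\dagger(z,X_k)\|^2\,dP_Z(z)$, which is $O_p(1)$. By (A.4) and Lemma A.1,

$$\|\bar\Phi\|\le CB_n\max_i\|U^i\|=O_p(1).$$

By (A.12), simultaneously for all $f\in H$,

$$|\hat\pi(f\bar\Phi)|\le C\|f\|B_n\big(\operatorname{av}_i\mathbb E_i\|\rho_i\|^2\big)^{1/2}.$$

Taking $f=\bar\Phi$ gives $\hat\pi\bar\Phi^2=O_p(N^{-1/2})$. Hence $\pi\bar\Phi^2\le\hat\pi\bar\Phi^2+C\Delta\|\bar\Phi\|^2=o_p(1)$.

Let $(f_r)$ be an orthonormal basis of $H$ that diagonalizes the form $\pi(fg)$. The numbers $\sigma_r=\pi f_r^2$ have finite sum $\int\|e_x\|^2d\pi(x)$. The variables $\Gamma_r=\sqrt N(\hat\pi-\pi)f_r$ satisfy $\mathbb E\Gamma_r^2\le\sigma_r$, and

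$$\sqrt N(\hat\pi-\pi)\bar\Phi=\sum_r\langle\bar\Phi,f_r\rangle\Gamma_r.$$

Terms with $\sigma_r=0$ vanish almost surely. Every other term is $o_p(1)$, because $\sigma_r\langle\bar\Phi,f_r\rangle^2\le\pi\bar\Phi^2$. The tail beyond $R$ is at most $\|\bar\Phi\|(\sum_{r>R}\Gamma_r^2)^{1/2}$, which tends to zero in probability as $R\to\infty$, uniformly in $N$. So the second term of (A.18) is $o_p(\sqrt N)$.

**Step 4: Conclusion.** By (A.17), the martingale $\sum_i(D_i-\mathbb E_iD_i)$ is $O_p(1)$. Steps 2 and 3 therefore give

$$\operatorname{av}_i\hat m_i=\operatorname{av}_i\operatorname{av}_k\tau_{ik}+o_p(n^{-1/2}).$$

By the Hoeffding decomposition, the double average equals

$$\theta+\operatorname{av}_i(m_i-\theta)+\operatorname{av}_k(m_k-\theta)+O_p(1/n).$$

Each fold serves once as $I$ and once as $K$, so

$$\hat\theta=\theta+\frac2n\sum_{i=1}^n(m_i-\theta)+o_p(n^{-1/2}).$$

The U-statistic $\binom n2^{-1}\sum_{i<j}\tau_{ij}$ has the same expansion. The central limit theorem gives the limiting law, and Theorem 2(i) gives $\hat V\to_pV$. Q.E.D.

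#### A.2.4 Proof of Theorem 4

Fix $\eta>0$. By martingale convergence, there is a finite partition of the latent space with the following property. If $\beta^\circ(\xi,u)$ is the $P$-average of $\beta(\xi,\cdot)$ over the cell $[u]$ containing $u$, then $\|\beta^\circ-\beta\|_{L^2(P\otimes P)}\le\eta$. Define the weights

$$U^\circ_{jk}=\frac{1\{\xi_j\in[\xi_k]\}}{P([\xi_k])\,q(X_j,\xi_j)},$$

which are almost surely bounded by a constant $C_\eta$.

Let $\rho_i^0$ be the residual map of Section 3.2 with $Y_{ik}$ replaced by $Y^*_{ik}$ for $k\in K$, and let $T_i$ be its linear part. Until the last display, expectations are conditional on $X_J$ and taken on $G$. Repeat the argument for (A.6), conditioning also on $\xi_k$ and using $\beta^\circ(\xi_i,\xi_k)$ in place of $\bar\beta_{ik}$. This gives

$$\mathbb E\|\rho_i^0(U^\circ)\|^2\le C\eta^2+C_\eta/N.$$

The actual update differs from the update based on $\rho_i^0$ by $\gamma\chi_iT_i^*(0,(\varepsilon_{ik})_k)$. Given $\mathcal F_{i-1}$, $Z_i$ and $(Y_{ij})_{j\in J}$, this term is centered. By (A.4), its second moment is at most $C\gamma^2$. With $d_i=U^i-U^\circ$, inequality (A.7) becomes

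$$\mathbb E\|d_{i+1}\|^2+\gamma\,\mathbb E\big[\chi_i\|T_id_i\|^2\big]\le\mathbb E\|d_i\|^2+\gamma\,\mathbb E\|\rho_i^0(U^\circ)\|^2+C\gamma^2.$$

Sum over $i$ with $\gamma=N^{-1/2}$, and use (A.5) for the terms with $\chi_i=0$. For large $N$,

$$\max_i\mathbb E\|U^i\|^2\le C_\eta\sqrt N,\qquad \operatorname{av}_i\mathbb E\|\rho_i^0(U^i)\|^2\le C\eta^2+C_\eta N^{-1/2}.$$

Since $\|\rho_i^0\|^2=\operatorname{av}_k[\|\rho_{ik}\|^2+(r_{ik}+\varepsilon_{ik})^2]$, averaging (A.15) and integrating over $X_J$ gives

$$\mathbb E\big[1_G\operatorname{av}_i\operatorname{av}_k(\hat\tau_{ik}-\tau_{ik})^2\big]\le C\eta^2+C_\eta N^{-1/2}.$$

Let $N\to\infty$ and then $\eta\to0$. Q.E.D.
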